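\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Isoperimetric laws for the cost of exact data-driven functional observers in sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
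Functional observers estimate selected variables of a network and can be learned from recorded trajectories. The available guarantees, however, need records whose length grows with the number of nodes $n$, leaving open whether one node is cheaper to estimate than the whole state. Here, we answer this question through the geometry of the network. We consider noise-free, connected linear networks with bidirectional links, bounded degree, arbitrary nonzero couplings and generic self-weights, in which a small random fraction $\sigma$ of the nodes is measured. For most targets, the number of coefficients of the smallest exact observer lies, up to constants, between two quantities that depend only on the graph. The first is the size of the smallest region whose boundary-to-volume ratio is of order $\sigma$. The second is the size of the pieces into which the network can be broken by cutting about $\sigma n$ links. When there are at most $\sigma n$ single-node inputs, the same bounds govern the length of a generic record needed to learn the observer by regression. The bounds match, up to constants in their values and in $\sigma$, on vertex-transitive graphs. The cost is of order $\sigma^{-d}$ on large $d$-dimensional grids and at most of order $\sigma^{-2}$ on planar networks, independently of $n$. On expanders it is of order $n$ for small $\sigma$, wherever the sensors are placed. Small-world networks pass from the first regime to the second when shortcuts become denser than sensors.
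\end{abstract}

In a large network, only a small share of the nodes can carry sensors, and often only a few of the remaining nodes are of interest~\cite{liu,montanari}. Functional observers address this situation by estimating the target variables alone~\cite{luenberger,darouach,fernando10}. With a known model, their existence can be read from the graph~\cite{montanari}, and their minimum order under arbitrary pole assignment has recently been determined~\cite{fernando26}. Zhang \emph{et al.}~\cite{zhang} showed that the model can be replaced by a recorded trajectory. For $n$ states and $m$ inputs, their designs use at least $n+m+1$ samples, and more when no auxiliary states are recorded. Thus, even a single target calls for an experiment as long as the network is large. They identify this long offline record as a limitation, and scalable design as the goal.

The natural way to scale is to work near the target. Local estimators and controllers are known to be approximately valid when Gramians are well conditioned or interactions decay in a suitable metric~\cite{haber,duan}. Local identification and control from data are possible when all local states, or all signals entering a subsystem, are measured~\cite{matni,amo}; ref.~\cite{amo} obtains in this way a data length independent of $n$. Transitions in the observable part of a network have been studied for sensors that directly reveal their neighbours~\cite{yang}. None of these results decides the exact problem with sparse sensors. There, a neighbourhood of the target is driven by unmeasured signals, and enlarging it brings in new unknown signals along with new sensors. It is also not evident that a cheap observer has to be local, since it might exploit cancellations among distant measurements.

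In this paper, we show that this competition between boundary and volume controls the cost of estimation. Our results concern exact observers for linear networks with bidirectional links, bounded degree and generic self-weights. We first prove that every short recursion linking a target to sensors comes from a small region whose boundary is bounded by a multiple of its number of sensors. For random sensors and a typical target, we then bound the size of the smallest observer from below by the F{\o}lner function of the graph, and from above by its dismantling size. The upper bound is achieved by a deadbeat observer that can be learned from a record of comparable length. As a consequence, a class of networks closed under connected induced subgraphs admits observers of size independent of $n$ at every small sensor density if and only if it is hyperfinite. Finally, we show that no placement of sparse sensors avoids a cost of order $n$ on expanders, and we locate the small-world transition up to a constant factor.

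\section*{Modeling framework}

Let $G$ be a connected undirected graph on a set $V$ of $n$ nodes, with degrees at most $\Delta\ge2$. We consider
\begin{equation}\label{eq:sys}
\bx(t+1)=\bA\bx(t)+\bB\bu(t),\qquad \by(t)=\bC\bx(t)=\bx_R(t),\qquad z(t)=x_v(t),
\end{equation}
where $R\subseteq V$ is the set of sensors and $v$ is the target. The state matrix is $\bA=\bW+\operatorname{diag}(a_1,\dots,a_n)$, with $W_{ij}\ne0$ exactly when $i$ and $j$ are adjacent. The couplings are otherwise arbitrary: they may be equal, symmetric or of mixed sign. The self-weights $a_i$ are \emph{generic}, meaning algebraically independent over the field $\mathbb{Q}(\bW)$ generated by the couplings. This holds with probability one when they are drawn from a joint density. These assumptions are in force throughout. The matrix $\bA$ need not be stable.

Following ref.~\cite{zhang}, an \emph{exact observer} of order $q$ is given by a vector $\bz'=\bF'\bx\in\mathbb{R}^q$, with first entry $z$, that satisfies
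\begin{equation}\label{eq:obs}
\bz'(t+1)=\bS_{\mathbf U_p}\bu(t)+\bS_{\mathbf Y_p}\by(t)+\bS_{\mathbf Y_f}\by(t+1)+\bS_{\mathbf Z_p}\bz'(t)
\end{equation}
on every trajectory, with $\bS_{\mathbf Z_p}$ Schur stable. Running Eq.~\eqref{eq:obs} from any initial guess gives a vanishing error. Let $J\subseteq R$ be the set of sensors that the observer reads, let $k=|J|$, and let $\tau$ denote the forward time shift. Multiplying Eq.~\eqref{eq:obs} by the adjugate of $\tau\mathbf I-\bS_{\mathbf Z_p}$ gives a \emph{recursion of order $q$},
\begin{equation}\label{eq:rec}
\alpha(\tau)z=\sum_{s\in J}g_s(\tau)x_s+\mathbf f(\tau)\bu,\qquad \alpha\ne0,
\end{equation}
in which all polynomials have degree at most $q$. Here $\alpha(\lambda)=\det(\lambda\mathbf I-\bS_{\mathbf Z_p})$. Conversely, a recursion with $\alpha=\lambda^q$ yields a deadbeat observer of order $q$ (see ``Methods'').

The \emph{cost} of the observer is $(k+1)(q+1)$, the number of target and sensor coefficients in Eq.~\eqref{eq:rec}. The \emph{rank} $r$ of the recursion is the number of linearly independent samples among these:
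\[
r=r_{J\cup\{v\}}(q),\qquad r_M(q)=\dim\operatorname{span}\{\be_s^\intercal\bA^t:\ s\in M,\ 0\le t\le q\}.
\]
Let $\kappa(v)$ be the least cost of an exact observer for $v$. Let $\kappa_0(v)\le\kappa(v)$ be the least rank of any recursion~\eqref{eq:rec}, stable or not. Both are set to $1$ if $v\in R$. We prove upper bounds for $\kappa$ and lower bounds for $\kappa_0$, so the lower bounds also apply to delayed estimation. A single sensor anywhere makes the network observable, and therefore $\kappa(v)\le2n$ whenever $R\neq\emptyset$ (see ``Methods''). The question is when one can do much better.

For $S\subseteq V$, let $\partial S$ be the set of links with exactly one end in $S$, and let $N[S]$ consist of $S$ and its neighbours. Two functions describe the geometry of $G$:
\begin{align*}
\Phi(h)&=\min\{|S|:\ |\partial S|<h|S|\},\\
\Psi(h)&=\min\{K:\ V\text{ splits into parts of size}\le K\text{ with at most }hn\text{ links between parts}\}.
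\end{align*}
The first is the F{\o}lner function~\cite{folner}. The second measures how far the network can be dismantled with a given budget of links~\cite{braunstein}. Both are nonincreasing in $h$ and at most $n$. A class of graphs is \emph{hyperfinite} if $\Psi(h)$ is bounded over the class for every $h>0$~\cite{elek}.

\section*{Results}

\noindent\textbf{Short recursions are local.}
If the signals crossing the boundary of a region are outnumbered by the sensors inside it, they can be eliminated, which leaves a recursion among the sensors. Our first result shows that every recursion arises from a region of this kind, up to factors depending on the degree.

\begin{theorem}\label{thm:local}
Suppose that $v\notin J$ satisfies a recursion of order $q$ and rank $r$ with the sensors $J$. Then $v$ lies in a connected set $S$ such that
\[
|S|\le7\Delta^3r,\qquad |\partial S|\le\Delta^3\min\Big\{|S\cap J|,\ \frac{r}{q+1}\Big\}.
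\]
\end{theorem}

The sensors are arbitrary, and $n$ does not appear. The proof differentiates the recursion with respect to the self-weights. This shows that every node whose equation contributes to the recursion obeys a short recursion of its own. A short window of few signals then determines the states of all these nodes, so there cannot be many of them.

\head{An isoperimetric law for the cost of estimation.}
A region of volume $K$ contains about $\sigma K$ random sensors. Theorem~\ref{thm:local} therefore suggests that estimation becomes possible at the scale where the boundary-to-volume ratio falls to $\sigma$. This is our main result.

\begin{theorem}\label{thm:law}
For every $\Delta\ge2$ and $\eta\in(0,1)$ there is a constant $C=C(\Delta,\eta)$ with the following property. Let $C/n\le\sigma\le1/C$, let each node be a sensor independently with probability $\sigma$, and let $v$ be an independent uniformly random node. Then, with probability at least $1-\eta$,
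\begin{equation}\label{eq:law}
\frac1C\,\Phi(C\sigma)\ \le\ \kappa_0(v)\ \le\ \kappa(v)\ \le\ C\,\Psi(\sigma/C).
\end{equation}
The upper bound is attained by a deadbeat observer of order at most $C/\sigma$. It reads only the sensors and inputs of the part containing $v$ in a partition that realizes $\Psi(\varepsilon\sigma)$, where $\varepsilon=\varepsilon(\Delta,\eta)\ge1/C$.
\end{theorem}

The weights enter neither side of Eq.~\eqref{eq:law}. The partition is chosen from the graph alone, and its boundaries need not carry any sensors. The constructed observer uses only the node equations within one part, so it remains exact whatever happens elsewhere. In two broad settings, the two sides of Eq.~\eqref{eq:law} are given by the same function.

\begin{corollary}\label{cor}
(a) If $G$ is vertex-transitive, then $\Psi\le\Phi$. Hence, in the setting of Theorem~\ref{thm:law}, $\Phi(C\sigma)/C\le\kappa(v)\le C\Phi(\sigma/C)$ with probability at least $1-\eta$.

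(b) Let $\mathcal G$ be a class of connected graphs of degree at most $\Delta$ that is closed under connected induced subgraphs. Then $\sup_{\mathcal G}\Psi\le\sup_{\mathcal G}\Phi$. Moreover, $\mathcal G$ is hyperfinite if and only if, for every $\eta$ and every sufficiently small $\sigma$, there is a number that bounds $\kappa(v)$ with probability at least $1-\eta$ in all large members of $\mathcal G$.
\end{corollary}

Table~\ref{tab} lists the resulting laws for standard networks.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Network & Cost $\kappa(v)$ & Condition\\
\midrule
Tree & $\Theta(1/\sigma)$ & \\
$d$-dimensional grid & $\Theta(\min\{\sigma^{-d},n\})$ & \\
Planar & $O(\sigma^{-2})$ & \\
Expander & $\Theta(n)$ & $\sigma$ small relative to the expansion\\
Grid with $\theta n\ge C$ random shortcuts & $\Theta(\min\{\sigma^{-d},n\})$ & $\sigma\ge C\theta$\\
 & $\Theta(n)$ & $\sigma\le\theta/C$\\
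\bottomrule
\end{tabular}
\caption{\textbf{Cost of estimating a typical node.} The setting is that of Theorem~\ref{thm:law}. Each entry holds with probability at least $1-\eta$. The constants depend only on $\Delta$, $\eta$ and, for expanders, the expansion.}
\label{tab}
\end{table}

\head{Learning the observer from a short record.}
Fix a set $J$ of sensors, a set $I$ of inputs and an order $q$. Let $\bH$ be the Hankel matrix whose columns stack $q+1$ consecutive recorded samples of $z$, $\bx_J$ and $\bu_I$. As in ref.~\cite{zhang}, the target is recorded offline only. Every recursion among these signals is a left null vector of $\bH$. We call the record \emph{sufficient} if, conversely, every left null vector of $\bH$ is an identity valid on all trajectories. From a sufficient record, a deadbeat observer is learned by solving a linear system for a null vector with $\alpha=\lambda^q$. The usual guarantee of sufficiency asks for excitation of an order exceeding $n$~\cite{willems}. For a generic trajectory, this is unnecessary.

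\begin{theorem}\label{thm:data}
(a) Suppose that the initial state and the inputs of the recorded trajectory have a joint density. Then, almost surely, the record is sufficient for every $(J,I,q)$ for which $\bH$ has at least as many columns as rows.

(b) No record is sufficient if $\bH$ has fewer than $r_{J\cup\{v\}}(q)$ columns.

(c) In the setting of Theorem~\ref{thm:law}, suppose that there are at most $\sigma n$ inputs, each acting on one node. With probability at least $1-\eta$, an exact deadbeat observer can be learned from $C\Psi(\sigma/C)$ samples of a trajectory as in (a), and no recursion for $v$ has a sufficient record with fewer than $\Phi(C\sigma)/C$ samples.
\end{theorem}

On a planar network, for example, $O(\sigma^{-2})$ samples suffice however large the network is. No weight and no auxiliary state has to be known. The graph serves only to select $J$ and $I$. Since part (a) holds for all choices at once, they can also be found by exhaustive search when the graph is unknown.

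\head{Sensor placement does not help on expanders.}
The lower bound in Theorem~\ref{thm:law} uses random sensors. Expansion at a single scale gives a bound for every placement.

\begin{theorem}\label{thm:any}
Let $R\subseteq V$ and $\nu>0$ be arbitrary. Suppose that every set $S$ with $\nu\le|S|\le2\nu$ satisfies $|\partial S|>\Delta^2|R|$. Then fewer than $\nu+\Delta^2|R|$ unmeasured nodes have $\kappa_0(v)\le\nu/(7\Delta^3)$.
\end{theorem}

Suppose that $|\partial S|\ge h_0|S|$ whenever $|S|\le n/2$. For some $h_0>0$, this holds with high probability in random regular graphs of any fixed degree at least three~\cite{hoory}. Taking $\nu=\eta n/4$, we obtain a constant $C=C(\Delta,\eta,h_0)$ such that, for any placement of at most $n/C$ sensors, all but $\eta n$ nodes have $\kappa_0(v)\ge n/C$. For these nodes, the cost is within a constant factor of the $2n$ obtained by reconstructing the entire state from one sensor.

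\head{A transition in small-world networks.}
A few random shortcuts make the distances in a lattice small~\cite{watts}, and one might expect them to ease estimation. For exact observers, they have the opposite effect once they outnumber the sensors by a large enough factor.

\begin{theorem}\label{thm:sw}
Let $G_0$ be connected with degrees at most $\Delta-1$. Form $G$ by adding a uniformly random matching of $\lfloor\theta n\rfloor$ pairs of nodes, where $\theta\le1/2$. For every $\eta\in(0,1)$ there is $C=C(\Delta,\eta)$ such that the following statements hold when $\theta n\ge C$.

(a) If $C\theta\le\sigma\le1/C$, then the bounds~\eqref{eq:law} hold for $G$ with probability at least $1-\eta$, with $\Phi$ and $\Psi$ computed on $G_0$.

(b) With probability at least $1-\eta$ over the shortcuts, every placement of at most $\theta n/C$ sensors leaves all but $\eta n$ nodes with $\kappa_0(v)\ge n/C$.
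\end{theorem}

For a grid with a small fixed $\theta$ and $n\to\infty$, the cost thus changes from bounded to linear in $n$ within a constant-factor window around $\sigma=\theta$.

\section*{Discussion}

The networks studied here are observable from any one node, so observability tests cannot distinguish among them. Their estimation costs nevertheless range from constant to linear in $n$. Our results attribute this difference to isoperimetry. In networks that can be cut cheaply into small pieces, the long records required in ref.~\cite{zhang} can be avoided for most targets. In expanders with sparse sensors, no regression on Hankel data of the target, sensors and inputs avoids them. The dichotomy has an analogue in the characterization of amenable groups by linear cellular automata~\cite{bartholdi}.

The lower bounds also constrain nonlinear methods. Suppose that a nonlinear network has an equilibrium whose Jacobian satisfies our assumptions. Consider a differentiable rule that gives the target exactly, near this equilibrium, from its $q$ previous values and $q+1$ samples of $k$ sensors. Its linearization is a recursion~\eqref{eq:rec}, so $(k+1)(q+1)\ge\kappa_0(v)$.

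Several restrictions remain. We treat exact observers and noise-free data. The lower bounds do not exclude cheap approximate estimators, and the upper bounds do not control noise amplification. The lower bound on record length concerns regression, and does not cover nonlinear fitting of a model with a known sparsity pattern. On an inhomogeneous graph, $\Phi$ can be much smaller than $\Psi$. The constants are not optimized, and the one in the lower bound of Theorem~\ref{thm:law} is exponential in $\Delta^3$. Networks with hubs or one-way links, and the exact position of the small-world transition, are left open.

\section*{Methods}

\noindent\textbf{Realization of deadbeat observers.}
A recursion with $\alpha=\lambda^L$ gives $\be_v^\intercal\bA^L=\sum_{j=0}^L\bG_j\bC\bA^{L-j}$ for some rows $\bG_j$ supported on $J$. Put $\bF_0=\be_v^\intercal$ and $\bF_{j+1}=(\bF_j-\bG_j\bC)\bA$. Then $\bF_L=\bG_L\bC$ and
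\[
\bF_j\bx(t+1)=\bG_j\by(t+1)+\bF_{j+1}\bx(t)+(\bF_j-\bG_j\bC)\bB\bu(t),\qquad 0\le j<L.
\]
This is Eq.~\eqref{eq:obs} for $\bz'=(\bF_0\bx,\dots,\bF_{L-1}\bx)$, with nilpotent $\bS_{\mathbf Z_p}$. Its input coefficients are those of $\mathbf f$ in Eq.~\eqref{eq:rec}.

\head{Checks and their supports.}
We use a form of the parity relations of fault detection~\cite{chow}. Let $\KK=\mathbb Q(\bW)(a_1,\dots,a_n)$. By genericity, the partial derivative $D_i$ with respect to $a_i$ is well defined on $\KK$. We apply it to polynomials in $\lambda$ coefficient by coefficient. All linear systems below have coefficients in $\KK$, so their ranks and solvability are the same over $\KK$ and over $\mathbb R$. Genericity also gives $\det\bA\ne0$.

Let $\bP(\lambda)=\lambda\mathbf I-\bA$, and write $\bP[E,E']$ for the submatrix with rows $E$ and columns $E'$. For $M\subseteq V$, an \emph{$M$-check} is a row vector $\xi\in\KK[\lambda]^n$ whose \emph{output} $c=\xi\bP$ vanishes outside $M$. Its \emph{order} is $\deg c=\deg\xi+1$. The output is supported in $N[\operatorname{supp}\xi]$.

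An \emph{$E$-trajectory} on $[0,L]$ is a sequence $\bx(0),\dots,\bx(L)$ that obeys the unforced equations of the nodes in $E$. That is, $(\bP(\tau)\bx)_i(t)=0$ for $i\in E$ and $0\le t<L$. A linear form vanishes on the solutions of a linear system exactly when it is a combination of the equations. Hence, for a polynomial row $c$ of degree at most $L$,
\begin{equation}\label{eq:dual}
(c(\tau)\bx)(0)=0\text{ on all $E$-trajectories}\iff c=\xi\bP\text{ for some $\xi$ supported in }E.
\end{equation}
In particular, a recursion~\eqref{eq:rec} gives a $(J\cup\{v\})$-check of order at most $q$ with $c_v\ne0$. Conversely, such a check gives the recursion $c(\tau)\bx=\xi(\tau)\bB\bu$.

We say that node $i$ is \emph{$q$-tied} to $M$ if $i\in M$, or if there is an $(M\cup\{i\})$-check of order at most $q$ with $c_i\ne0$. Differentiating $\xi\bP=c$ gives the key identity
\begin{equation}\label{eq:diff}
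(D_i\xi)\bP=D_ic+\xi_i\be_i^\intercal .
\end{equation}
Thus, \emph{every node in the support of an $M$-check of order at most $q$ is $q$-tied to $M$, by a check whose support is no larger.}

We call $E$ an \emph{$M$-core} if it is a union of supports of $M$-checks. We write $\rho(E)$ for the rank over $\KK(\lambda)$ of the $M$-checks supported in $E$. This is the left nullity of $\bP[E,V\setminus M]$.

\begin{lemma}\label{lem:count}
Let $E_0,M\subseteq V$, and let $r$ be the dimension of the space of sequences $\bx_M(0),\dots,\bx_M(q)$ arising from $E_0$-trajectories. Consider the $M$-checks of order at most $q$ supported in $E_0$. The $\lambda^q$-coefficients of their outputs form a subspace of $\KK^M$ of codimension at most $r/(q+1)$. The union $E$ of their supports satisfies $\rho(E)\ge|M|-r/(q+1)$.
\end{lemma}

\begin{proof}
Let $\Lambda_j$ be the space of $\lambda^j$-coefficients of those outputs that have degree at most $j$. Multiplication by $\lambda$ shows that $\Lambda_j\subseteq\Lambda_{j+1}$ for $j<q$. By Eq.~\eqref{eq:dual}, the outputs form a space of dimension $(q+1)|M|-r$. This dimension equals $\sum_{j=0}^q\dim\Lambda_j\le(q+1)\dim\Lambda_q$, which proves the first claim. Outputs with independent $\lambda^q$-coefficients are independent over $\KK(\lambda)$, which proves the second.
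\end{proof}

\begin{lemma}\label{lem:bdry}
Every $M$-core $E$ satisfies
\[
|M\setminus E|\le|M|-\rho(E),\qquad |\partial E|\le\Delta^2\big(|M\cap N[E]|-\rho(E)\big).
\]
\end{lemma}

\begin{proof}
Let $i\in E\setminus M$, and choose an $M$-check $\xi$ supported in $E$ with $\xi_i\ne0$. By Eq.~\eqref{eq:diff}, $D_i\xi$ annihilates every column of $\bP[E,V\setminus M]$ except column $i$. Column $i$ is therefore not in the span of the others. The columns outside $E$ form the constant matrix $-\bW[E,V\setminus(E\cup M)]$; let $\beta$ be its rank. We conclude that $\bP[E,V\setminus M]$ has rank $|E\setminus M|+\beta$, so
\[
\rho(E)=|E\cap M|-\beta .
\]
This gives the first inequality.

Every nonzero row of the constant matrix is nonzero in one of $\beta$ basis columns. The matrix thus has at most $\Delta\beta$ nonzero rows and at most $\Delta^2\beta$ nonzero entries. These entries correspond to the links from $E$ to $V\setminus(E\cup M)$. At most $\Delta|(M\cap N[E])\setminus E|$ further links leave $E$. Adding the two counts gives the second inequality.
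\end{proof}

\head{Reconstruction from a short window.}
The next lemma is a version of the principle that overdetermined structured systems generically have no invariant zeros~\cite{murota,dion}. We give a proof because only the diagonal of $\bA$ is generic here.

\begin{lemma}\label{lem:zero}
If $E$ is an $M$-core and $i\in E\setminus M$, then there is an $(M\cup\{i\})$-check supported in $E$ with $c_i=1$.
\end{lemma}

\begin{proof}
The support of a vector in a left kernel is a union of minimal supports of such vectors. We may therefore assume that $E$ is a minimal support, so that $\rho(E)=1$. Let $\mathbf\Pi$ consist of the columns of $\bP[E,V\setminus M]$ indexed by $E\setminus M$, together with $\beta$ constant basis columns as in the proof of Lemma~\ref{lem:bdry}. It has $|E|$ rows, $|E|-1$ columns and full column rank. Its signed maximal minors span its left kernel. Hence they form a check with support $E$, and none of them is zero.

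Put $b_j=\lambda-a_j$ and work in the ring $\mathbb Q(\bW)[a,\lambda]=\mathbb Q(\bW)[b,\lambda]$. The minor omitting row $j$ is a nonzero polynomial in the variables $b_l$ with $l\in E\setminus\{j\}$. A common factor of all the minors can therefore involve neither $\lambda$ nor any $b_j$, so it is constant. By Gauss's lemma, the minors are coprime in $\KK[\lambda]$.

B\'ezout's identity and the adjugates of the square submatrices now give a polynomial left inverse of $\mathbf\Pi$. The row of this inverse that corresponds to column $i$ annihilates the basis columns, and hence all the constant columns. It is the required check.
\end{proof}

\begin{lemma}\label{lem:window}
Let $E\subseteq E_0$ be an $M$-core, and let $q\ge1$ and $L=(\Delta+3)q$. Suppose that every node of $N[E]\setminus M$ is $q$-tied to $M$ by a check supported in $E_0$. If $\bx$ is an $E_0$-trajectory on $[0,L]$ with $\bx_M=0$ throughout, then $\bx_E(t)=0$ for $q\le t\le L-q$.
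\end{lemma}

\begin{proof}
For $j\in N[E]\setminus M$, the tying check gives $(c_j(\tau)x_j)(t)=0$ for $0\le t\le L-q$, where $c_j\neq0$ has degree at most $q$. Let $\gamma_j$ be $c_j$ with all factors of $\lambda$ removed. On $[q,L-q]$, the sequence $x_j$ agrees with a solution $\tilde x_j$ of $\gamma_j(\tau)\tilde x_j=0$ defined on all of $\mathbb Z$. Set $\tilde x_j=0$ for all other nodes $j$.

For $i\in E$, the residual $(\bP(\tau)\tilde\bx)_i$ is annihilated by a product of at most $\Delta+1$ of the $\gamma_j$. This product has a nonzero constant term and degree at most $(\Delta+1)q$. The residual vanishes at the $(\Delta+1)q$ consecutive times $q\le t<L-q$, so it vanishes on $\mathbb Z$. Thus $\tilde\bx$ obeys the equations of $E$ at all times, and $\tilde\bx_M=0$. Applying the checks of Lemma~\ref{lem:zero} gives $\tilde\bx_E=0$.
\end{proof}

We also need a simple source of cores. Let $H$ induce a connected subgraph, and let $M$ contain $N[H]\setminus H$ and one node $s\in H$. Row $s$ of $\operatorname{adj}\bP[H,H]$, extended by zeros, is an $M$-check. Its support is all of $H$. Indeed, take a shortest path $\pi$ in $H$ from $s$ to $j$. In entry $j$ of the row, the coefficient of $\prod_{i\in H\setminus\pi}a_i$ is, up to sign, the product of the couplings along $\pi$, because $\bP[\pi,\pi]$ is tridiagonal. Hence $H$ is an $M$-core.

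Taking $H=V$ in this construction, Lemma~\ref{lem:zero} shows that the network is observable from any single node $s$. Then $\be_v^\intercal\bA^{n-1}$ is a combination of $\be_s^\intercal,\dots,\be_s^\intercal\bA^{n-1}$, which gives $\kappa(v)\le2n$.

\begin{lemma}\label{lem:vol}
Let $M\ne\emptyset$ and $q\ge1$. If every node of $E$ is $q$-tied to $M$, then
\[
|E|\le(\Delta+3)\big(r_M(q)+2(q+1)|\partial E|\big).
\]
\end{lemma}

\begin{proof}
Enlarge $M$ to $M'$ by adding $N[E]\setminus E$ and one node from each component of $E$ that contains no node of $M$. If $E=V$, nothing is added. Otherwise, every component has a boundary link. In both cases, $|M'\setminus M|\le2|\partial E|$. By the preceding construction, $E$ is an $M'$-core.

Apply Lemma~\ref{lem:window} with $E_0=V$. It shows that the samples of $M'$ on $[0,L]$ determine $\bx_E(q)$ on unforced trajectories. Since $\bA$ is invertible, $\bx_E(q)$ ranges over $\mathbb R^E$. Therefore
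\[
|E|\le r_{M'}(L)\le r_M(L)+2(L+1)|\partial E|.
\]
The window $[0,L]$ is covered by $\Delta+3$ translates of $[0,q]$. Hence $r_M(L)\le(\Delta+3)r_M(q)$ and $L+1\le(\Delta+3)(q+1)$.
\end{proof}

\head{Proof of Theorem~\ref{thm:local}.}
Put $M=J\cup\{v\}$, and let $E$ be the union of the supports of all $M$-checks of order at most $q$. One of these checks has $c_v\ne0$, so $v\in N[E]$. Lemmas~\ref{lem:count} and~\ref{lem:bdry} give $|\partial E|\le\Delta^2r/(q+1)$. By Eq.~\eqref{eq:diff}, every node of $E$ is $q$-tied to $M$. Lemma~\ref{lem:vol} then yields
\begin{equation}\label{eq:size}
|N[E]|\le|E|+|\partial E|\le\big[(\Delta+3)(1+2\Delta^2)+\Delta^2\big]r\le7\Delta^3r .
\end{equation}

Let $S$ be the component of $N[E]$ containing $v$, and put $E'=E\cap S$, so that $S=N[E']$. The restriction to $E'$ of a check supported in $E$ is again a check, because different components contribute to disjoint entries of the output. Hence $E'$ is a nonempty $M$-core, and $\rho(E')\ge1$. Lemma~\ref{lem:bdry} gives
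\[
|\partial E'|\le\Delta^2(|S\cap M|-1)=\Delta^2|S\cap J|.
\]
We also have $|\partial E'|\le|\partial E|$. Finally, $|\partial S|\le\Delta|S\setminus E'|\le\Delta|\partial E'|$. \qed

\head{Many targets at once.}
The following lemma combines the recursions of different targets.

\begin{lemma}\label{lem:many}
Let $U\subseteq V\setminus R$. For each $w\in U$, choose an $(R\cup\{w\})$-check whose output is nonzero at $w$, and let $E$ be the union of their supports. Then $|\partial E|\le\Delta^2|R|$ and $|U|\le|E|+\Delta^2|R|$. If $R\ne\emptyset$ and all these checks have order at most $q$, then $|U|\le14\Delta^3(q+1)|R|$.
\end{lemma}

\begin{proof}
The chosen checks are independent $(R\cup U)$-checks, so $\rho(E)\ge|U|$ for $M=R\cup U$. Lemma~\ref{lem:bdry} gives the bound on $\partial E$. The inclusion $U\subseteq N[E]$ gives the first bound on $|U|$.

For the last claim, we show that every $i\in E$ is $2q$-tied to $R$. This is clear for $i\in R\cup U$. Otherwise, $i$ lies in the support of the check $\xi$ chosen for some $w\ne i$; let $c$ be its output. By Eq.~\eqref{eq:diff}, the row $c_wD_i\xi-(D_ic_w)\xi$ is an $(R\cup\{i\})$-check of order at most $2q$. Its output at $i$ is $c_w\xi_i\ne0$. Lemma~\ref{lem:vol} now gives $|E|\le(\Delta+3)(1+2\Delta^2)(2q+1)|R|$, and hence $|U|\le7\Delta^3(2q+1)|R|$.
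\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:any}.}
Let $U$ be the set of unmeasured nodes with $\kappa_0\le\nu/(7\Delta^3)$. By Eq.~\eqref{eq:size}, each of them has a check as in Lemma~\ref{lem:many} with support of size at most $\nu$. Add these supports one at a time. Every partial union has at most $\Delta^2|R|$ boundary links, so its size is not in $[\nu,2\nu]$. Each step adds at most $\nu$ nodes, so the size stays below $\nu$. Lemma~\ref{lem:many} gives $|U|<\nu+\Delta^2|R|$. \qed

\head{Two facts about graphs.}
The first fact adapts the counting of important separators~\cite{marx,chen} to sets of bounded size. It avoids a union bound over all regions, which would be too wasteful to reach a ratio of order $\sigma$.

\begin{lemma}\label{lem:cont}
Let $K=\Phi(h)$, let $v\in V$, and let $b\ge1$ be an integer with $2b/h<K$. There is a family of at most $4^b$ sets, each of size at most $b/h$, such that every connected $S\ni v$ with $|S|<K$ and $|\partial S|\le b$ is contained in one of them.
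\end{lemma}

\begin{proof}
Call a set \emph{small} if its size is below $K$. A small set with at most $b$ boundary links has size at most $b/h$. The union of two such sets is therefore small.

For a node set $X\ni v$ and a link set $Y$, let $\mathcal F(X,Y)$ be the family of small sets $S\supseteq X$ with $|\partial S\setminus Y|+|Y|\le b$. If this family is nonempty, let $\mu$ be the minimum of $|\partial S\setminus Y|$ over it, and put $\omega=2(b-|Y|)-\mu$. Note that $\omega\ge\mu\ge0$. Call $S\in\mathcal F(X,Y)$ \emph{rooted} if each of its nodes is joined to $X$ by a path in $S$ that avoids $Y$. We prove by induction on $\omega$ that there are at most $2^\omega$ sets of size at most $b/h$ such that each rooted member lies in one of them. The case $X=\{v\}$, $Y=\emptyset$ gives the lemma.

Let $Z$ be an inclusion-maximal member attaining $\mu$. If $\mu=0$, every rooted member lies in $Z$. Otherwise, choose $e\in\partial Z\setminus Y$, with outer end $y$, and let $S$ be rooted. The set $S\cap Z$ is small and contains $X$, so $|\partial(S\cap Z)\setminus Y|\ge\mu$. Submodularity of the cut function gives $|\partial(S\cup Z)\setminus Y|\le|\partial S\setminus Y|$. Also, $S\cup Z$ is small.

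If $y\in S$, then $S\cup Z$ is a rooted member of $\mathcal F(Z\cup\{y\},Y)$. By the maximality of $Z$, the minimum for this family is at least $\mu+1$. If $y\notin S$, then $S\cup Z$ is a rooted member of $\mathcal F(Z,Y\cup\{e\})$, whose minimum is at least $\mu-1$. In both cases $\omega$ decreases by at least one, and the induction closes.
\end{proof}

The second fact is standard. \emph{If $n\ge\ell$, then $V$ can be partitioned into connected cells of sizes between $\ell$ and $\Delta\ell$.} To see this, root a spanning tree at a leaf, and repeatedly cut off a minimal subtree with at least $\ell$ nodes. Each such subtree has at most $1+(\Delta-1)(\ell-1)$ nodes. Attach the remaining nodes, of which there are fewer than $\ell$, to the last subtree removed.

\head{Proof of the lower bound in Theorem~\ref{thm:law}.}
We bound the failure probability by $\eta$ here and in the upper bound. Replacing $\eta$ by $\eta/2$ then gives the theorem.

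Let $h=C_0\sigma$, where $C_0\ge112\Delta^6/\eta$ is fixed below. Put $K=\Phi(h)$ and $q_0=\eta/(56\Delta^3\sigma)$. We exclude three events.

The first is that $v\in R$ or $R=\emptyset$. Its probability is at most $\sigma+e^{-\sigma n}$, which is at most $\eta/4$ for large $C$.

The second is that $R\ne\emptyset$ and $v\notin R$ has a recursion of order $q$ with $q+1<q_0$. By Lemma~\ref{lem:many}, its probability is at most $14\Delta^3q_0\,\mathbb E|R|/n=\eta/4$.

The third is that, for some $b\ge1$ with $2b/h<K$, one of the sets given by Lemma~\ref{lem:cont} contains at least $j=\lceil b/\Delta^3\rceil$ sensors. These sets do not depend on $R$. For a given $b$, the probability is at most
\[
4^b\,\frac{(\sigma b/h)^j}{j!}\le\Big(\frac{4^{\Delta^3}e\Delta^3}{C_0}\Big)^j .
\]
Each $j\ge1$ corresponds to $\Delta^3$ values of $b$. The sum over $b$ is therefore at most $\eta/4$ once $C_0$ is large.

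Outside these events, suppose that $v$ has a recursion of rank $r<K/(7\Delta^3)$. Its order satisfies $q+1\ge q_0$. Theorem~\ref{thm:local} gives a connected $S\ni v$ with $|S|<K$. Its boundary size $b=|\partial S|$ is at least $h|S|>0$ and at most $\Delta^3r/q_0$, so $2b/h\le r<K$. Moreover, $S$ contains at least $b/\Delta^3$ sensors. By Lemma~\ref{lem:cont}, the third event then occurs, a contradiction. Hence $\kappa_0(v)\ge\Phi(C_0\sigma)/(7\Delta^3)$. \qed

\head{Proof of the upper bound in Theorem~\ref{thm:law}.}
Let $\chi=4/\eta$, and let $\varepsilon\in(0,1)$ be fixed below. Take a partition that realizes $K=\Psi(\varepsilon\sigma)$. Let $X$ be the set of ends of the links between parts, and put $E_0=V\setminus X$. The equation of a node in $E_0$ involves only nodes of its own part. Set
\[
q=\lceil1/(\varepsilon\sigma)\rceil,\qquad L=(\Delta+3)q,\qquad \delta=3\varepsilon\sigma n .
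\]
The $E_0$-trajectories on $[0,q]$ form a space of dimension $n+q|X|$, and $|X|\le2\varepsilon\sigma n$. Hence $r/(q+1)\le\delta$ in Lemma~\ref{lem:count}, for every $M$.

\emph{Step 1: a core with small boundary.} Let $E_1$ be the union of the supports of the $R$-checks of order at most $q$ supported in $E_0$. By Lemmas~\ref{lem:count} and~\ref{lem:bdry}, $\rho(E_1)\ge|R|-\delta$ and $|\partial E_1|\le\Delta^2\delta$. Delete from $E_1$ the nodes that have a neighbour outside $E_1$. Let $E_2$ be the union of the supports of all $R$-checks, of any order, supported in what remains. Deleting a row lowers a left nullity by at most one, so $\rho(E_2)\ge|R|-2\Delta^2\delta$. Lemma~\ref{lem:bdry} gives
\[
|R\setminus E_2|\le2\Delta^2\delta,\qquad|\partial E_2|\le2\Delta^4\delta .
\]
We have $N[E_2]\subseteq E_1$, so Eq.~\eqref{eq:diff} shows that Lemma~\ref{lem:window} applies to $E_2$ with $M=R$.

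\emph{Step 2: the core contains most nodes.} Partition $V$ into connected cells, independently of $R$, with $\ell=\lceil\chi/\sigma\rceil$. This is possible because $\sigma n\ge C$. The cell containing $v$ has no sensor with probability at most $e^{-\chi}\le\eta/4$. A cell that has a sensor but is not contained in $E_2$ must contain a node of $R\setminus E_2$ or a link of $\partial E_2$. There are at most $4\Delta^4\delta$ such cells, each of size at most $2\Delta\chi/\sigma$. Therefore
\[
\Pr(v\notin E_2)\le\eta/4+24\Delta^5\chi\varepsilon .
\]

\emph{Step 3: most nodes have a causal recursion.} For any $M$, call $s\in M$ \emph{late in $M$} if no $M$-check of order at most $q$ supported in $E_0$ has $\deg c_s=q$. By Lemma~\ref{lem:count}, at most $\delta$ nodes are late in $M$. For $s\in M$, we have
\[
\Pr(R=M\setminus\{s\})=\frac{1-\sigma}{\sigma}\Pr(R=M).
\]
Summing over all $M$ and all $s$ late in $M$ shows that the expected number of nodes $s\notin R$ that are late in $R\cup\{s\}$ is at most $\delta/\sigma$. The target is such a node with probability at most $3\varepsilon$.

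\emph{Step 4: the observer.} Choose $\varepsilon$ so that $24\Delta^5\chi\varepsilon+3\varepsilon\le\eta/4$. There is nothing to prove if $v\in R$. Suppose that $v\in E_2\setminus R$ and that $v$ is not late in $R\cup\{v\}$. Let $\bx$ be an $E_0$-trajectory on $[0,L]$ with $\bx_R=0$. By Lemma~\ref{lem:window}, $x_v$ vanishes on $[q,L-q]$, which contains at least $q$ consecutive times. The check with $\deg c_v=q$ expresses each later value of $x_v$ through the preceding $q$ values. Hence $x_v(L)=0$.

By linear duality, as in Eq.~\eqref{eq:dual}, there is an $(R\cup\{v\})$-check of order $L$, supported in $E_0$, with $c_v=\lambda^L$. Its restriction to the part $Q$ containing $v$ is still a check with $c_v=\lambda^L$. It gives a deadbeat observer of order $L$ that reads only the sensors and inputs in $Q$.

\emph{Step 5: its cost.} By Markov's inequality, $|R\cap Q|\le\chi\sigma K$ except with probability $\eta/4$. Since $G$ is connected, there are at most $\varepsilon\sigma n+1$ parts, so $K\ge1/(2\sigma)$. The cost is thus at most $(\chi+2)\sigma K(L+1)$. As $L+1=O(1/\sigma)$, this is at most $CK$. The total failure probability is at most $3\eta/4$. \qed

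\head{Proof of Corollary~\ref{cor} and the entries of Table~\ref{tab}.}
For (a), we use a standard random tiling. Let $S$ attain $\Phi(h)$, and draw independent uniformly random automorphisms $\phi_1,\phi_2,\dots$ of $G$. Assign each node to the first set $\phi_j(S)$ that contains it. A link is cut only if the first of these sets to meet it contains exactly one of its ends. This has probability at most $(n/|S|)\Pr(\text{the link lies in }\partial\phi_1(S))$. The expected number of cut links is thus at most $n|\partial S|/|S|<hn$, which proves $\Psi(h)\le\Phi(h)$.

For (b), suppose that $K=\sup_{\mathcal G}\Phi(h)$ is finite. Repeatedly remove, from a component of the remaining graph, a set $S$ of size at most $K$ with fewer than $h|S|$ links to the rest of that component. Fewer than $hn$ links are cut in total, so $\Psi(h)\le K$. If $\mathcal G$ is hyperfinite, the upper bound in Eq.~\eqref{eq:law} is uniform over $\mathcal G$. If it is not, then $\Phi(h)$ is unbounded over $\mathcal G$ for some $h>0$. The lower bound is then unbounded whenever $\sigma\le h/C$.

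For the table, every connected graph has $\Phi(h)\ge\min\{n,1/h\}$. Cutting a tree into cells gives $\Psi(h)\le\Delta\lceil1/h\rceil$. In the grid $\{1,\dots,n^{1/d}\}^d$, sets with $|S|\le n/2$ satisfy $|\partial S|\ge|S|^{1-1/d}$~\cite{bollobas}, so $\Phi(h)\ge\min\{h^{-d},n/2\}$. Cutting the grid into boxes gives $\Psi(h)\le\min\{\lceil d/h\rceil^d,n\}$. A planar graph can be split into components of size at most $K$ by deleting $O(n/\sqrt K)$ nodes~\cite{lipton}, so $\Psi(h)=O(\Delta^2h^{-2})$. An expander has $\Phi(h_0)>n/2$. The last two rows follow from Theorem~\ref{thm:sw} and $\kappa(v)\le2n$. In the last row, $1\le|R|\le2\sigma n$ with high probability when $\sigma n$ is large. \qed

\head{Proof of Theorem~\ref{thm:data}.}
Fix $(J,I,q)$. Let $\mathbf w_t$ be the window starting at time $t$, so that $\mathbf w_0,\mathbf w_1,\dots$ are the columns of $\bH$. Let $\mathcal W$ be the span of the windows of all trajectories. A record is sufficient exactly when its columns span $\mathcal W$. The unforced trajectories show that $\dim\mathcal W\ge r_{J\cup\{v\}}(q)$, which proves (b).

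For (a), note that each window is linear in $\bx(0)$ and the inputs. Any minor formed from windows is thus either identically zero or almost surely nonzero. Let $p$ be the largest number such that $\mathbf w_0,\dots,\mathbf w_{p-1}$ are independent on some trajectory. Any $p+1$ consecutive windows are then dependent. Since $\bA$ is invertible, every trajectory is a time shift of another, so any $p$ consecutive windows are almost surely independent. By induction on time, all windows almost surely lie in the span of the first $p$. Every minor of size $p+1$ therefore vanishes identically, and no trajectory has $p+1$ independent windows.

It remains to exhibit one trajectory whose windows span $\mathcal W$. Since $\bA$ is observable from one node, it has a cyclic vector. Start from this vector, and apply zero input for $n+q$ steps. Then apply a unit impulse to each input in turn, at intervals longer than $q$. Any linear form in $\mathbf w_t$ can be written as a form in $\bx(t),\bu(t),\dots,\bu(t+q)$. Suppose that it vanishes on all windows of this trajectory. The first $n$ windows force its state coefficients to vanish, and the impulses force its input coefficients to vanish. The form thus vanishes on $\mathcal W$. Hence $p=\dim\mathcal W$, which is at most the number of rows of $\bH$. There are countably many triples $(J,I,q)$, so (a) follows.

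For (c), take the observer constructed above, with $J=R\cap Q$ and with $I$ the set of inputs acting on $Q$. The target falls in a given part with probability at most $K/n$, so $\mathbb E|I|\le\sigma K$. By Markov's inequality, $|I|\le\chi\sigma K$ except with probability $\eta/4$. Then $\bH$ has $(|J|+|I|+1)(L+1)=O(K)$ rows. By (a), a record of $O(K)$ samples is sufficient. The lower bound follows from (b) and Theorem~\ref{thm:law}. \qed

\head{Proof of Theorem~\ref{thm:sw}.}
Adding links cannot decrease $\Phi$, and $\Psi_G(h+\theta)\le\Psi_{G_0}(h)$. Part (a) thus follows from Theorem~\ref{thm:law} after enlarging $C$.

For (b), we establish expansion at one scale by coarse-graining; ref.~\cite{krivelevich} contains related results on perturbed graphs. Fix two disjoint node sets, each of size at least $\eta n/8$. Expose the first $\lfloor\eta\theta n/32\rfloor$ shortcuts one at a time. They use at most $\eta n/32$ nodes, so each of them joins the two sets with conditional probability at least $\eta^2/128$. By Chernoff's bound, there is $c_1=c_1(\eta)\in(0,1)$ such that, for large $\theta n$, at least $c_1\theta n$ shortcuts join the two sets, except with probability $e^{-c_1\theta n}$.

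Partition $G_0$ into connected cells with $\ell=\lceil4/(c_1\theta)\rceil$. There are at most $c_1\theta n/4$ cells, and hence at most $3^{c_1\theta n/4}$ pairs of disjoint unions of cells. With probability at least $1-e^{-c_1\theta n/2}$, every such pair in which both sets have size at least $\eta n/8$ is joined by at least $c_1\theta n$ shortcuts.

On this event, let $\eta n/4\le|S|\le\eta n/2$, and suppose that $|\partial S|\le c_2\theta n$, where $c_2=c_1\eta/(64\Delta)$. Each cell that is split by $S$ contains a link of $\partial S$ and has size at most $8\Delta/(c_1\theta)$. The split cells therefore cover at most $\eta n/8$ nodes. The cells inside $S$ and the cells outside $S$ then form two unions of size at least $\eta n/8$. This gives $|\partial S|\ge c_1\theta n$, a contradiction.

Every such $S$ thus has more than $c_2\theta n$ boundary links. Theorem~\ref{thm:any} with $\nu=\eta n/4$ completes the proof when $C$ is large. \qed

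\end{document}
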